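# Exponentially Many Fenchel Cutting Planes for a Single Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fenchel cut is a deepest inequality separating a point from a polyhedron, where depth is determined by a domain of admissible coefficient vectors. We ask how many passes the resulting cutting plane algorithm makes on one 0/1 knapsack constraint in $n$ variables, and whether a good domain can keep this number small. The lower bounds cover all monotone domains, with ties between cuts resolved in favor of smaller coefficients. This tie rule is automatic for the $\ell_p$ norms with $p<\infty$.

Consider constraints with coefficients in $\{1,\dots,W\}$, where $W\ge2$ is fixed, and with right-hand side a fixed fraction of their sum. For almost every such constraint, one objective function with $O(n)$-bit coefficients forces $2^{\Omega(n)}$ passes under all of these domains, with a unique linear programming optimum in each of these passes. Under a fixed absolute norm, no objective function forces more than $2^{O(n)}$ passes. We also give a constraint with coefficients at most $n^2$ on which $2^{(n-3)/2}-1$ cuts are generated and each defines a facet.

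## 1 Introduction

In 1990 Boyd [2] returned to the integer programs of Crowder, Johnson, and Padberg [6] and set out to optimize exactly over the intersection of the knapsack polyhedra defined by their rows. He used no catalogue of valid inequalities. At each pass he computed for each row a deepest violated inequality, called a Fenchel cut. He succeeded on six of the seven problems and never appended more than 502 cuts. Exact separation for knapsack polyhedra has since been developed much further [3, 12].

Depth depends on the domain over which the coefficients of a cut may range. Boyd argued that one domain tends to produce facets, found another to be faster, and switched between them during a run. He later proved finite convergence when the domain is the unit ball of any norm [4]. The choice of domain is still regarded as a main influence on the speed of convergence [14]. It is therefore natural to ask how many Fenchel cuts one knapsack constraint can require, and whether some domain keeps the number polynomial.

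Earlier work does not appear to settle this. Lower bounds on the length of cutting plane proofs [5] do not apply, since at most $n$ facets always certify the optimal value. The standard exponential example for Kelley's method [15, Section 3.3.2] uses a nonpolyhedral function and an unfavorable choice among optimal solutions. The absence of quantitative guarantees for the usual cutting plane loop is noted in [7]. The closest observation is that depth favors zero coefficients on variables currently at zero, and so may prefer a cut to another that dominates it [1, 9]. That observation is our starting point.

In this paper we show that exponential behavior is present in most constraints with small coefficients, and that no monotone domain avoids it. The lower bounds assume that the cuts are minimal in the sense of Section 2, which is automatic for the $\ell_p$ norms with $p<\infty$.

- For fixed $W\ge2$, almost every constraint with coefficients in $\{1,\dots,W\}$ and a proportional right-hand side requires $2^{\Omega(n)}$ passes for some objective function. Under a fixed absolute norm, $2^{O(n)}$ passes always suffice.
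- On $2x_1+\cdots+2x_n\le n$ with $n$ odd, the number of cuts for a suitable objective function is exactly the Fibonacci number $F_{n+1}$.
- If every cut is lifted after it is generated, almost every such constraint still requires $2^{\lfloor W/2\rfloor}-1$ passes for some objective function, for $4\le W=o(\sqrt n)$.
- There is a facet defining constraint with coefficients at most $n^2$ on which exponentially many cuts are generated and all of them are facets.

The objective functions have exponentially large coefficients, which make the optimal solutions unique. If the linear programs are solved lexicographically, small coefficients suffice.

## 2 Fenchel Cuts

Let $a_1,\dots,a_n$ and $b$ be positive integers, let $W=\max_j a_j$ and $A=\sum_j a_j$, and let
$$P=\operatorname{conv}\{x\in\{0,1\}^n: ax\le b\}.$$
We write $x(S)$ for $\sum_{j\in S}x_j$ and identify a set of indices with its incidence vector. Given $\hat x\in[0,1]^n$, define as in [2]
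$$f(\lambda)=\max\{\lambda x:x\in P\},\qquad v(\lambda)=\lambda\hat x-f(\lambda).$$
The inequality $\lambda x\le f(\lambda)$ is valid for $P$, and $v(\lambda)$ is its violation at $\hat x$. The following is immediate.

**Observation 1** *The function $v$ is positively homogeneous, and $v(\lambda)\le\lambda(\hat x-x)$ for every $x\in P$.*

Call $\Lambda\subseteq\mathbb R^n_+$ a *monotone domain* if it is compact, contains a strictly positive vector, and contains $\lambda'$ whenever $0\le\lambda'\le\lambda\in\Lambda$. An example is the nonnegative part of the unit ball of an *absolute* norm, that is, a norm depending only on the absolute values of the components. Boyd's domains
$$\Lambda_\beta=\Big\{\lambda:\ \sum_j\lambda_j\le\beta,\ \ 0\le\lambda\le1\Big\},\qquad \beta>0,$$
arise in this way from the norms $\max\{\|\lambda\|_\infty,\|\lambda\|_1/\beta\}$.

Replacing the negative components of $\lambda$ by zero does not change $f(\lambda)$, and so does not decrease $v(\lambda)$. Hence $v$ has a positive maximum on a monotone domain exactly when $\hat x\notin P$. In that case any maximizer $\lambda$ defines a *Fenchel cut* $\lambda x\le f(\lambda)$.

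We call the cut *minimal* if no other maximizer $\lambda'$ satisfies $\lambda'\le\lambda$. A minimal cut always exists, since $\sum_j\lambda_j$ can be minimized over the maximizers. Minimality extends the convention of [2, Theorem 3], under which $\lambda_j=0$ whenever $\hat x_j=0$.

For a weighted $\ell_p$ norm with $1\le p<\infty$ every Fenchel cut is minimal, because a smaller maximizer would have smaller norm and could be scaled up. This includes the Euclidean norm and $\Lambda_\beta$ with $\beta\le1$.

A *lifting* of the cut is any valid inequality $\tilde\lambda x\le f(\lambda)$ with $\tilde\lambda\ge\lambda$. The algorithm under study is given in Figure 1. Cuts are not lifted unless we say so.

> **Step 1:** **Initialize.** Form the linear program $\max\{cx: ax\le b,\ 0\le x\le1\}$.
>
> **Step 2:** Find an optimal solution $\hat x$ of the current linear program. If $\hat x\in P$, stop.
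>
> **Step 3:** Choose a monotone domain and append a minimal Fenchel cut for $\hat x$. Go to Step 2.

Figure 1: The Fenchel Cutting Plane Algorithm

Each execution of Step 3 is a *pass*. The domain may change from pass to pass, and may depend on $c$ and on everything computed so far.

## 3 Fenchel Cuts for Repeated Coefficients

In general the Fenchel cut depends on the domain. In this section we identify points at which the part of the cut that matters to us does not.

A *block* of the constraint $ax\le b$ consists of disjoint index sets $J$ and $Y$ and integers $k\ge1$ and $r\ge2$ such that

1. all indices in $J$ have the same coefficient $\alpha$;
2. $b-a(Y)=\alpha(k+1/r)$;
3. the size $m=|J|$ satisfies $k<m\le rk+1$.

The set $Y$ may be empty. We number the variables so that $J=\{1,\dots,m\}$, write $O$ for the indices outside $J\cup Y$, and put $\epsilon=1/r$. The block is *anchored* if some $h\in Y$ has $a_h\ge\alpha(m-k)$. Section 5 shows that blocks are common.

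With the variables of $Y$ at 1 and those of $O$ at 0, the constraint reads $x(J)\le k+\epsilon$, while the corresponding face of $P$ is given by the bounds and $x(J)\le k$. A *block point* is a point $\hat x\in[0,1]^n$ that equals 1 on $Y$ and 0 on $O$, and whose components on $J$ are multiples of $\epsilon$ summing to $k+\epsilon$. No block point lies in $P$.

**Theorem 1** *Let $\hat x$ be a block point and let $S=\{j\in J:\hat x_j>0\}$. For every $\lambda\ge0$ with $v(\lambda)=\epsilon$ there is a $\pi$ with $0\le\pi\le\lambda$ and $v(\pi)=\epsilon$ for which $\pi x\le f(\pi)$ has the form*
$$x(S)\le k+\sum_{i\in Y}\mu_i(1-x_i),\qquad 0\le\mu_i\le|S|-k. \tag{1}$$
*Consequently, for every monotone domain, every minimal Fenchel cut for $\hat x$ is a positive multiple of an inequality (1).*

**Proof.** We use the fact that a vector in $[0,1]^S$ with integer sum $t$ is a convex combination of $t$-element subsets of $S$. For $j\in S$ this gives $\hat x-\epsilon e_j\in P$, where $e_j$ is the $j$th unit vector. Observation 1 then yields
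$$\lambda_j\ge1\qquad (j\in S).$$
Let $\pi_j=1$ on $S$, let $\pi_i=\mu_i=\min\{\lambda_i,|S|-k\}$ on $Y$, and let $\pi$ be zero elsewhere. Then $0\le\pi\le\lambda$.

To see that (1) is valid, take a 0/1 point $x\in P$. Let $R=\{i\in Y:x_i=0\}$ and $t=x(S)$. We must show that $\mu(R)\ge t-k$, and may assume $t\ge k+1$.

Since the coefficients on $S$ are equal, every $t$-element subset of $S$ is feasible together with $Y\setminus R$. Form $x'$ from $\hat x$ by setting the components in $R$ to zero and raising components in $S$, within their bounds, until they sum to $t$. Then $x'\in P$, and so
$$\epsilon=v(\lambda)\le\lambda(\hat x-x')\le\lambda(R)-(t-k-\epsilon).$$
Thus $\lambda(R)\ge t-k$. If $\mu_i=\lambda_i$ for all $i\in R$ we are done. Otherwise some $i\in R$ has $\mu_i=|S|-k\ge t-k$, which also suffices.

Inequality (1) is tight at $Y$ together with any $k$ elements of $S$, and $\hat x$ violates it by $\epsilon$. It is therefore the inequality $\pi x\le f(\pi)$, and $v(\pi)=\epsilon$.

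Finally, let $\lambda$ maximize $v$ on a monotone domain $\Lambda$ and put $\theta=v(\lambda)/\epsilon>0$. Applying the above to $\lambda/\theta$ gives $0\le\theta\pi\le\lambda$ and $v(\theta\pi)=v(\lambda)$. Hence $\theta\pi$ is also a maximizer on $\Lambda$, and if $\lambda$ is minimal then $\lambda=\theta\pi$. $\square$

The weakness of (1) is that it omits the variables of $J\setminus S$. In an anchored block, lifting cannot restore them.

**Theorem 2** *If the block is anchored, a lifting of a valid inequality (1) can change only the coefficients on $O$.*

**Proof.** The coefficient of a variable cannot be raised if that variable equals 1 at a point of $P$ where the inequality is tight. The tight points used above show this for $Y$.

Let $h\in Y$ have $a_h\ge\alpha(m-k)$. Then $J\cup(Y\setminus\{h\})$ is feasible, and at this point (1) reads $|S|\le k+\mu_h$. Since $\mu_h\le|S|-k$, equality holds. Hence no coefficient on $J$ can be raised. $\square$

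## 4 The Sequence of Linear Programs

On the face where $Y$ is at 1, $O$ is at 0, and the knapsack constraint is tight, inequality (1) says that the variables of $J$ now at zero must sum to at least $\epsilon$. It thus resembles the cut of Dantzig [8]. We use geometrically increasing costs, in the spirit of Klee and Minty [13], to make these cuts drive a counter.

Fix a block. Let $\mathcal T$ be the set of vectors $w\in\{0,1,\dots,r\}^m$ with $w(J)=rk+1$ such that
$$w_j\ge2\quad\text{implies}\quad w_i=r\ \text{ for all } i<j.$$
Order $\mathcal T$ by writing $u\prec w$ if $u_l<w_l$ at the largest index $l$ where $u$ and $w$ differ. For $w\in\mathcal T$ let $p^w$ be the block point equal to $\epsilon w$ on $J$, and let $S_w=\{j:w_j>0\}$.

**Observation 2** *Every integer from $l$ to $rl$ is the sum of a vector of length $l$ of the form $(r,\dots,r,\xi,1,\dots,1)$ with $1\le\xi\le r$.*

Indeed, one starts with all ones and raises the components from left to right. The objective function we use is
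$$c_j=K-2^{j-1}\ \ (j\in J),\qquad c_i=K(W+m)\ \ (i\in Y),\qquad c_i=0\ \ (i\in O), \tag{2}$$
where $K=2r4^m$.

**Theorem 3** *Let $w\in\mathcal T$. Append to the initial linear program one inequality (1) with $S=S_u$ for each $u\prec w$, with arbitrary nonnegative coefficients on $O$ added to its left-hand side. Then $p^w$ is the unique optimal solution for the objective function (2).*

**Proof.** We first show that $p^w$ is feasible. Let $u\prec w$ and let $l$ be the largest index where they differ. If $w_l\ge2$ then $w_i=r\ge u_i$ for all $i<l$, so $w(J)>u(J)$, which is impossible. Hence $w_l=1$ and $u_l=0$. It follows that $p^w(S_u)\le k$, as required.

Now let $x$ be any feasible solution, and put
$$z=\sum_{i\in Y}(1-x_i),\qquad s=k+\epsilon-x(J),\qquad E=s+(W+m)z.$$
The knapsack constraint gives $\alpha s+Wz\ge x(O)$, and so
$$E\ \ge\ x(O)/\alpha+mz\ \ge\ 0. \tag{3}$$
For $j\in J$ let $\Delta_j=x_j-p^w_j$, with positive and negative parts $\Delta_j^+$ and $\Delta_j^-$. Note that $\Delta(J)=-s$. We claim that
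$$\Delta_l^-\le E+\sum_{j>l}\Delta_j^+\qquad(l\in J). \tag{4}$$
There are three cases.

If $w_l=0$, then $\Delta_l\ge0$ and (4) holds.

If $w_i=r$ for all $i<l$, then $\Delta_i\le0$ for these $i$. Hence $\sum_{j\ge l}\Delta_j\ge-s\ge-E$, and (4) holds.

In the remaining case $w_l\ge1$ and some $i<l$ has $w_i<r$. By the definition of $\mathcal T$, we have $w_l=1$ and $w_j\le1$ for $j>l$. Since $m\le rk+1$, the sum $\sigma=w_1+\cdots+w_l$ satisfies
$$l\le rk+1-(m-l)\le\sigma\le r(l-1).$$
Define $u$ by distributing $\sigma$ over the first $l-1$ components as in Observation 2, setting $u_l=0$, and setting $u_j=w_j$ for $j>l$. Then $u\in\mathcal T$, $u\prec w$, and
$$J\setminus S_u=\{l\}\cup\{j>l:w_j=0\}.$$
The cut belonging to $u$ implies $x(S_u)\le k+mz$, and hence $x(J\setminus S_u)\ge\epsilon-E$. Since $p^w(J\setminus S_u)=\epsilon$, we obtain $\Delta(J\setminus S_u)\ge-E$. This proves (4).

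Multiply (4) by $2^{l-1}$ and sum over $l$. Since $\sum_{l<j}2^{l-1}=2^{j-1}-1$, the result is
$$\sum_{j\in J}2^{j-1}\Delta_j\ \ge\ \sum_{j\in J}\Delta_j^+-2^mE.$$
Therefore
$$cp^w-cx=KE+\sum_{j\in J}2^{j-1}\Delta_j\ \ge\ (K-2^m)E+\sum_{j\in J}\Delta_j^+\ \ge\ 0.$$
If $cx=cp^w$, then $E=0$ and $\Delta\le0$. By (3), $z=0$ and $x(O)=0$. Then $s=0$, so $\Delta=0$ and $x=p^w$. $\square$

The main result now follows.

**Theorem 4** *Suppose the constraint has a block, and run the algorithm of Figure 1 with objective function (2) and any sequence of monotone domains.*

*(a) The first $|\mathcal T|$ linear programs have unique optimal solutions, namely the points $p^w$ in the order $\prec$. The algorithm makes at least $|\mathcal T|\ge2^{m-k}-1$ passes.*

*(b) The first $|\mathcal T|-1$ cuts together close less than a fraction $2^{-m}$ of the gap between the initial linear programming value and the integer optimum. The next cut would close the whole gap by itself.*

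*(c) If the block is anchored, (a) and (b) remain true when each cut is replaced by an arbitrary lifting.*

**Proof.** The sequence of solutions follows by induction from Theorems 1 and 3, together with Theorem 2 in case (c).

To bound $|\mathcal T|$, place any nonzero 0/1 vector in positions $k+1,\dots,m$. The sum left for the first $k$ positions lies between $rk+1-(m-k)\ge k$ and $rk$. Observation 2 completes the vector to a member of $\mathcal T$, so $|\mathcal T|\ge2^{m-k}-1$.

By Observation 2, some member of $\mathcal T$ has support $J$. It is the last member, since the proof of Theorem 3 shows that any member with a successor has a zero component. Its cut implies $x(J)\le k+mz$. With the bounds this gives
$$cx\le c(Y)-K(W+m)z+(c_1+\cdots+c_k)+Kmz\le c(Y)+c_1+\cdots+c_k.$$
The feasible set $Y\cup\{1,\dots,k\}$ attains this value, so this cut alone closes the gap.

The integer optimum is thus less than $c(Y)+Kk$. Every value $cp^w$ lies below $c(Y)+K(k+\epsilon)$ by less than $2^m$. The initial gap therefore exceeds $K\epsilon-2^m\ge4^m$, and the first $|\mathcal T|-1$ cuts close less than $2^m$ of it. $\square$

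The large numbers in (2) serve only to break ties.

**Observation 3** *The same sequence of solutions arises for the objective function $x(J)+(W+m)\,x(Y)$ if ties in Step 2 are broken by minimizing $x_m$, then $x_{m-1}$, and so on.*

For this objective function, the value at $p^w$ exceeds the value at $x$ by exactly $E$. The optimal solutions are therefore those with $E=0$, and they agree with $p^w$ outside $J$. For these solutions, (4) shows that the last nonzero component of $\Delta$, if there is one, is positive.

## 5 Consequences for Knapsack Polyhedra

The simplest block is the inequality form of the constraint that Jeroslow [11] used against branch and bound. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Corollary 1** *Let $n\ge3$ be odd. On the constraint $2x_1+\cdots+2x_n\le n$ with $c_j=4^{n+1}-2^{j-1}$, the algorithm of Figure 1 generates exactly $F_{n+1}$ cuts.*

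**Proof.** Take $Y=O=\emptyset$, $r=2$, and $m=n=2k+1$. A member of $\mathcal T$ consists of $i$ leading twos followed by a 0/1 vector with exactly $i$ zeros. Hence $|\mathcal T|=\sum_i\binom{n-i}{i}=F_{n+1}$. After the last of these cuts the feasible region is $P$. $\square$

Table 1 shows the case $n=5$.

| Pass | $2\hat x$ | Cut |
|---|---|---|
| 1 | $(2,2,1,0,0)$ | $x_1+x_2+x_3\le2$ |
| 2 | $(2,2,0,1,0)$ | $x_1+x_2+x_4\le2$ |
| 3 | $(2,1,1,1,0)$ | $x_1+x_2+x_3+x_4\le2$ |
| 4 | $(2,2,0,0,1)$ | $x_1+x_2+x_5\le2$ |
| 5 | $(2,1,1,0,1)$ | $x_1+x_2+x_3+x_5\le2$ |
| 6 | $(2,1,0,1,1)$ | $x_1+x_2+x_4+x_5\le2$ |
| 7 | $(2,0,1,1,1)$ | $x_1+x_3+x_4+x_5\le2$ |
| 8 | $(1,1,1,1,1)$ | $x_1+x_2+x_3+x_4+x_5\le2$ |

Table 1: Cuts Generated for $2x_1+\cdots+2x_5\le5$

Rounding the right-hand side would repair this particular constraint. The next theorem shows that blocks are present whenever some coefficient is repeated often, a few others are relatively prime to it, and the right-hand side is not extreme.

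**Theorem 5** *Let $\alpha\ge2$ and $q\ge2$ be integers. Suppose that at least $2q+W$ coefficients equal $\alpha$, that at least $\alpha$ coefficients are relatively prime to $\alpha$, and that*
$$\alpha(q+W)\le b\le A-\alpha(q+W).$$
*Then there is a nonnegative integer objective function, with coefficients of $O(q+W)$ bits, for which the algorithm of Figure 1 makes at least $2^q-1$ passes under every sequence of monotone domains. If $W\ge\alpha q$, this remains true when the cuts are lifted.*

**Proof.** By Theorem 4 it suffices to find a block with $r=\alpha$, $m-k=q$, and $m\le2q+W$ that is anchored if $W\ge\alpha q$.

Let $J_0$ consist of $2q+W$ indices with coefficient $\alpha$. Let $h$ be an index outside $J_0$ of largest coefficient. Choose $\alpha-1$ further indices whose coefficients are relatively prime to $\alpha$. Their subset sums cover all residues modulo $\alpha$. Indeed, no nonempty proper set of residues is invariant under the addition of a unit, so each index enlarges the set of sums until it is complete.

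There is therefore a set $Y$ containing $h$, disjoint from $J_0$, and of size at most $\alpha$, such that
$$b-a(Y)=\alpha k+1$$
for an integer $k$. Since $a(Y)\le\alpha W$, we have $k\ge q-1/\alpha$, and so $k\ge q$.

Suppose $k>q+W$. The coefficients outside $J_0\cup Y$ sum to
$$A-b+1+\alpha(k-2q-W)>\alpha W,$$
so there are more than $\alpha$ of them. Among any $\alpha$ integers, some nonempty subset has a sum divisible by $\alpha$. Adding such a subset to $Y$ lowers $k$ by an integer between 1 and $W$. Repeating this step, we reach $q\le k\le q+W$.

Let $J$ consist of $m=k+q$ indices of $J_0$. Then $k<m\le2k\le\alpha k+1$, so we have a block. If $W\ge\alpha q$ then $W>\alpha$, so $a_h=W\ge\alpha(m-k)$ and the block is anchored. $\square$

**Corollary 2** *Fix $0<\rho<1$ and let $2\le W=o(\sqrt n)$. Draw $a_1,\dots,a_n$ independently and uniformly from $\{1,\dots,W\}$, and let $b=\lfloor\rho A\rfloor$. With probability tending to 1, the following hold for the algorithm of Figure 1.*

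*(a) Some objective function forces $2^{\Omega(n/W)}$ passes under every sequence of monotone domains.*

*(b) If $W\ge4$, some objective function forces $2^{\lfloor W/2\rfloor}-1$ passes under every such sequence, even when the cuts are lifted.*

**Proof.** By Chebyshev's inequality, with probability at least $1-12W/n$ each of the values $1$, $2$, and $W$ occurs at least $n/(2W)$ times. Put $\gamma=\min\{\rho,1-\rho\}/8$. Since $A\ge n$, both $b$ and $A-b$ are at least $8\gamma n-1$.

As $W=o(n/W)$, Theorem 5 applies for large $n$ with $\alpha=2$ and any $q$ with $2\le q\le\gamma n/W$. Take $q=\lfloor\gamma n/W\rfloor$ for (a) and $q=\lfloor W/2\rfloor$ for (b). $\square$

The case made in [2] for a small value of $\beta$ is that the resulting cuts tend to be facets. The next theorem shows that the algorithm can be exponential even when this hope is fully realized. For the domains $\Lambda_\beta$ it needs no assumption about ties.

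**Theorem 6** *Let $r\ge2$ and $|J|=|O|=r+1$, and consider the constraint in $n=2r+3$ variables*
$$r\,x(J)+r^2y+x(O)\le r^2+r+1. \tag{5}$$
*This constraint defines a facet of $P$. For a suitable objective function, the algorithm of Figure 1 makes at least $2^r-1$ passes under every sequence of monotone domains, and each of the first $2^r-1$ cuts defines a facet of $P$. In each of these passes, $v$ has a unique maximizer on every domain $\Lambda_\beta$.*

**Proof.** Take $Y=\{y\}$, $\alpha=r$, $k=1$, and $m=r+1$. This is an anchored block, and Theorem 4 gives the number of passes. By the proof of Theorem 2, the cut at a block point is
$$x(S)+(|S|-1)\,y\le|S|. \tag{6}$$
These inequalities belong to Padberg's class of $(1,k)$-configuration inequalities [16].

The polyhedron $P$ is full dimensional. A valid inequality with nonzero right-hand side therefore defines a facet if the only vector $g$ orthogonal to all its tight points is zero.

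For (6), the sets $S$, $S\cup\{l\}$ for $l\in(J\cup O)\setminus S$, and $\{j,y\}$ for $j\in S$ are feasible and tight. They give $g(S)=0$, $g_l=0$, and $g_j=-g_y$, so $g=0$.

For (5), the sets $J\cup\{i\}$, $\{j,y,i\}$, and $O\cup\{y\}$ are tight for all $i\in O$ and $j\in J$. They show that $g$ takes constant values $g_J$ on $J$ and $g_O$ on $O$, and that
$$(r+1)g_J+g_O=g_J+g_y+g_O=g_y+(r+1)g_O=0.$$
Hence $g_J=rg_O$ and $(r^2+r+1)g_O=0$, so again $g=0$.

It remains to prove uniqueness. Let $\lambda$ be any maximizer on $\Lambda_\beta$, let $\pi$ be the coefficient vector of (6), and let $\theta=v(\lambda)/\epsilon$. By Theorem 1, $\theta\pi\le\lambda$ and $\theta\pi$ is also a maximizer. It cannot be scaled up within $\Lambda_\beta$, so either its components sum to $\beta$ or its largest component equals 1. In the first case $\lambda=\theta\pi$.

In the second case $\lambda_y=\theta(|S|-1)=1$. For $l\in(J\cup O)\setminus S$, Observation 1 applied to the point $S\cup\{l\}$ gives
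$$\theta\epsilon\ \le\ 1-\sum_{j\in S}\lambda_j(1-\hat x_j)-\lambda_l\ \le\ 1-\theta(|S|-1-\epsilon)-\lambda_l\ =\ \theta\epsilon-\lambda_l.$$
Thus $\lambda_l=0$, and $\lambda_j=\theta$ for every $j\in S$ with $\hat x_j<1$. If some $j\in S$ has $\hat x_j=1$, then $|S|=2$ and $\theta=1$, so $\lambda_j=\theta$ by the upper bound. Hence $\lambda=\theta\pi$. $\square$

## 6 An Upper Bound

For bounded coefficients, the exponent in Corollary 2(a) is of the right order. We first put Boyd's finite convergence theorem [4] in quantitative form and then count the faces of $P$.

**Theorem 7** *Suppose every pass uses the domain $\{\lambda\ge0:\|\lambda\|\le1\}$ for one fixed absolute norm. Then for any objective function and any resolution of ties, with or without lifting, the number of passes is at most $3^n$ times the number of nonempty faces of $P$.*

**Proof.** Let $x^t$ and $\lambda^t$ be the solution and the maximizer at pass $t$. As noted in Section 2, the restriction $\lambda\ge0$ does not lower the maximum of $v$ on the unit ball. By the minimax theorem, this maximum $\delta_t>0$ is the distance from $x^t$ to $P$ in the dual norm $\|\cdot\|_*$.

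Let $\bar x^t\in P$ be a nearest point and put $u^t=(x^t-\bar x^t)/\delta_t$. Since
$$\delta_t=\lambda^tx^t-f(\lambda^t)\le\lambda^t(x^t-\bar x^t)\le\delta_t,$$
we have $\lambda^t\bar x^t=f(\lambda^t)$ and $\lambda^tu^t=1$.

Assign pass $t$ to the face containing $\bar x^t$ in its relative interior. Its cut is tight on all of that face. If a later pass $t'$ is assigned to the same face, then
$$\lambda^tx^{t'}\le f(\lambda^t)=\lambda^t\bar x^{t'},$$
so $\lambda^tu^{t'}\le0$. Hence $\|u^t-u^{t'}\|_*\ge1$.

The dual balls of radius $1/2$ about the unit vectors $u^t$ assigned to one face thus have disjoint interiors, and they lie in the ball of radius $3/2$. Comparing volumes shows that there are at most $3^n$ of them. $\square$

**Theorem 8** *The polyhedron $P$ has at most $C_W(4W+2)^n$ nonempty faces, where $C_W$ depends only on $W$.*

**Proof.** We use a standard fact from proximity arguments (see [10]): a multiset of nonzero integers in $[-W,W]$ with sum zero splits into parts of size at most $2W$, each with sum zero. To see this, order the terms by taking a negative one when the partial sum is positive and a positive one otherwise. The partial sums stay in $(-W,W]$. If there are more than $2W$ terms, two of the first $2W+1$ partial sums coincide. Remove the terms between them and repeat.

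Let $F$ be the face on which some linear function $\lambda x$ is maximized, and fix a vertex $x^*$ of $F$. For another vertex $x$ of $F$, list the nonzero numbers $a_j(x_j-x_j^*)$, together with one term $\pm1$ for each unit of change in the slack $b-ax$. These terms sum to zero. Split them as above.

Each part, applied alone to $x^*$, gives a feasible 0/1 point, since its slack lies between the slacks of $x^*$ and $x$. The resulting changes in $\lambda x$ are nonpositive and sum to zero, so all these points lie in $F$. Hence the affine hull of $F$, and with it $F$, is determined by the sets $D$ with $|D|\le2W$ for which complementing $x^*$ on $D$ gives a point of $F$. Call these sets *good*.

Group the indices by the pair $(a_j,x_j^*)$, which gives at most $2W$ groups. The *pattern* of $D$ is the list of the sizes of its intersections with the groups. Let $\kappa_j$ be the loss in $\lambda x$ caused by complementing $x_j^*$. Give $j$ the label
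$$\ell_j=\min\big\{2W,\ \text{the number of } i \text{ in the group of } j \text{ with } \kappa_i<\kappa_j\big\}.$$

Sets with the same pattern have the same effect on $ax$. A set $D$ with $|D|\le2W$ is therefore good exactly when its pattern is that of some good set, and no $j\in D$ and $i\notin D$ in a common group have $\kappa_i<\kappa_j$.

This last condition is unchanged if $\kappa$ is replaced by $\ell$. Clearly $\ell_i<\ell_j$ implies $\kappa_i<\kappa_j$. Conversely, given such a pair with $\kappa_i<\kappa_j$, choose $i\notin D$ in that group with $\kappa_i$ least. Every cheaper index of the group lies in $D\setminus\{j\}$, so $\ell_i<2W$ and $\ell_i<\ell_j$.

Thus $F$ is determined by $x^*$, the labels, and the set of patterns of good sets. There are at most $2^n$ choices for the first and $(2W+1)^n$ for the second. The number of choices for the third depends only on $W$. $\square$

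Theorems 7 and 8 and Corollary 2 give the following.

**Corollary 3** *Under a fixed absolute norm, the algorithm of Figure 1 makes at most $C_W(12W+6)^n$ passes. For fixed $W\ge2$ and $\rho$, with probability tending to 1, the random constraint of Corollary 2 has the property that for every absolute norm the largest number of passes over all objective functions is $2^{\Theta(n)}$.*

## 7 Conclusions

Minimal Fenchel cuts can require exponentially many passes on a single knapsack constraint with small coefficients, although dynamic programming solves such problems in polynomial time. For the objective functions constructed here, no adaptive choice among monotone domains changes the sequence of solutions. For anchored blocks, lifting the cuts does not change it either.

Several questions remain open. The lower bounds need either exponentially large objective coefficients or lexicographic tie breaking. We do not know whether the number of passes can be superpolynomial when all data are polynomially bounded and every optimal solution is unique. The construction also relies on equal coefficients, and says nothing about constraints whose coefficients are distinct.

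For lifted cuts the lower bound is exponential in $W$ rather than in $n$, so lifting may yet make the number of passes polynomial when $W$ is fixed. Finally, the lower bounds do not cover domains that fail to be monotone, such as the directional normalizations discussed in [14]. Nor do they cover procedures that fix the variables at one and lift them only after the variables at zero. On constraint (5), that order of lifting turns the first cover inequality into the last cut of the sequence, and its worst-case behavior deserves study.

## References

[1] G. Andreello, A. Caprara, and M. Fischetti. Embedding $\{0,\frac12\}$-cuts in a branch-and-cut framework: a computational study. *INFORMS Journal on Computing* 19 (2007), 229–238.

[2] E. A. Boyd. Fenchel cutting planes for linear integer programming problems. Technical Report TR90-20, Rice University, 1990.

[3] E. A. Boyd. Fenchel cutting planes for integer programs. *Operations Research* 42 (1994), 53–64.

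[4] E. A. Boyd. On the convergence of Fenchel cutting planes in mixed-integer programming. *SIAM Journal on Optimization* 5 (1995), 421–435.

[5] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications* 114/115 (1989), 455–499.

[6] H. Crowder, E. L. Johnson, and M. Padberg. Solving large-scale zero-one linear programming problems. *Operations Research* 31 (1983), 803–834.

[7] D. Dadush, C. Hojny, S. Huiberts, and S. Weltge. A simple method for convex optimization in the oracle model. arXiv:2011.08557.

[8] G. B. Dantzig. Note on solving linear programs in integers. *Naval Research Logistics Quarterly* 6 (1959), 75–76.

[9] S. S. Dey and M. Molinaro. Theoretical challenges towards cutting-plane selection. *Mathematical Programming* 170 (2018), 237–266.

[10] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms* 16 (2020), Article 5.

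[11] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6 (1974), 105–109.

[12] K. Kaparis and A. N. Letchford. Separation algorithms for 0-1 knapsack polytopes. *Mathematical Programming* 124 (2010), 69–91.

[13] V. Klee and G. J. Minty. How good is the simplex algorithm? In O. Shisha, editor, *Inequalities III*, Academic Press, 1972, 159–175.

[14] F. Lamothe, A. Haït, E. Rachelson, C. Contardo, and B. Gendron. On the integration of Dantzig-Wolfe and Fenchel decompositions via directional normalizations. arXiv:2303.15573.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] M. W. Padberg. $(1,k)$-configurations and facets for packing problems. *Mathematical Programming* 18 (1980), 94–99.
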